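# On the Update Frequency of Certainty Equivalence: A Zero–One Law for Scalar Linear-Quadratic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certainty Equivalence (CE) applies the regulator that is optimal for the current least-squares estimate. It is routinely modified because it might settle on a wrong model that its own data cannot refute. We determine what the unmodified scheme does for scalar linear-quadratic systems with Gaussian noise and two unknown coefficients. The results hold almost surely, for Lebesgue-almost every system, when the feedback is recomputed at deterministic times whose gaps are small relative to the elapsed time.

The closed loop is stable under every such schedule, but the schedule decides whether the regulator learns. If the gaps are bounded, as in classical CE, the feedback converges to a suboptimal value and the regret is linear *with probability one*, even after a warm-up of any fixed length. If the gaps tend to infinity, however slowly, the estimates are consistent and the regret is sublinear. For gaps of order $t^\alpha$ with $0<\alpha<1$, the growth exponent of the regret has upper limit $1-\alpha/2$ and lower limit $1/2$. The negative result extends to every smooth stabilizing design whose feedback is sensitive to the parameter direction that the closed loop hides.

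## 1 Introduction

We consider the adaptive regulation of the scalar Linear-Quadratic (LQ) system

$$x_{t+1}=a_0x_t+b_0u_t+w_{t+1},\qquad c_t=Qx_t^2+Ru_t^2. \tag{1}$$

The weights $Q,R>0$ are known, and $\theta_0=(a_0,b_0)'$ is not. The CE policy estimates $\theta_0$ by least squares and uses the feedback that is optimal for the estimate.

For the minimum-variance criterion, this approach succeeds [2, 3, 4]. When inputs are penalized there is an obstacle. A fixed feedback $u_t=\ell x_t$ reveals only $a_0+b_0\ell$, so a wrong model can prescribe a feedback under which its own predictions are correct [5, 6, 7]. Lin, Kumar and Seidman [8] asked whether self-tuning works for general cost criteria, and argued from an averaged differential equation that it does not. Faradonbeh, Tewari and Michailidis [1] call these wrong models *unfalsifiable*, and randomize the estimate in order to avoid them. Cost-biased estimation [9, 10] and input perturbation [14, 15] address the same concern.

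The existence of unfalsifiable models does not show that least squares converges to one. The estimate keeps fluctuating, and the resulting changes in the feedback carry information. The rigorous examples of failure known to us use a finite set of candidate models [5, 9] or a static regression [11, 12, 13], and they establish failure with positive probability. Recent guarantees for LQ control without continued exploration assume that the optimal feedback is identifiable from the closed loop [1, 16, 17]. This assumption fails for (1) when $a_0\neq0$.

The work [1] contains two forms of CE. The classical form recomputes the feedback at every step, whereas the episodic form holds it fixed over long intervals to save computation. With added randomization, both forms have nearly square-root regret [1, 14, 15]. We show that without randomization they behave in opposite ways.

Let the noise be Gaussian. Let the feedback be updated at deterministic times $t_j$, with gaps $k_j=t_{j+1}-t_j=o(t_j)$. For almost every $\theta_0$, the following statements hold almost surely.

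1. The estimates converge and the closed loop is stable, with no projection and no initial stabilizer (Theorem 1).
2. The information about $b_0$ at time $t_j$ is $O(\sqrt{k_j})$ along a subsequence (Theorem 2). Hence bounded gaps give linear regret (Corollary 1).
3. If $k_j\to\infty$, then CE is consistent (Theorem 3).
4. If $k_j\asymp t_j^\alpha$ with $0<\alpha<1$, the regret exponent oscillates between $1/2$ and $1-\alpha/2$ (Theorem 4).

Theorem 2 is proved for general smooth designs, and so answers the question of [8] for the first-order systems (1). We use the Bayesian embedding of Sternby [18] and Kumar [19], and the regret decomposition of [1]. The main new step is to track the sensitivity of the next feedback to the next observations. This quantity obeys a random multiplicative recursion, which we control by a fractional moment, as is customary for such recursions [21].

Section 2 formulates the problem, and Section 3 collects facts about arbitrary policies. Section 4 treats stability and frequent updates, and Section 5 treats growing episodes. Proofs are in the appendices.

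**Remark 1 (Stochastic statements).** Pathwise statements hold almost surely. "Almost every $\theta_0$" refers to Lebesgue measure, and the exceptional set may depend on the policy.

A prime on a vector denotes transposition, and $e_1=(1,0)'$. The positive constants $c,C$ may change between occurrences. We write $f\asymp h$ if $ch\le f\le Ch$.

## 2 Problem Formulation

**Assumption 1 (Noise).** The state $x_0$ is fixed, and the $w_t$ are independent standard Gaussian variables.

Any other noise variance reduces to this one by rescaling $x$ and $u$.

A parameter $\theta=(a,b)'$ is stabilizable if $b\neq0$ or $|a|<1$. Its Riccati solution $K(\theta)$, optimal feedback $L(\theta)$ and closed loop $D(\theta)=a+bL(\theta)$ are then analytic in $\theta$ and satisfy

$$K=Q+RL^2+KD^2,\qquad RL+bKD=0,\qquad |D|<1. \tag{2}$$

In particular $D=aR/(R+b^2K)$. Eliminating $K$ from (2) gives

$$G(\theta,L(\theta))=0,\qquad G(\theta,\lambda):=(a+b\lambda)(Qb-Ra\lambda)+R\lambda. \tag{3}$$

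As in [1], the regret is $\mathcal R_n=\sum_{t<n}(c_t-c_t^\star)$. Here $c_t^\star$ is the cost of the feedback $L(\theta_0)$ under the same noise and initial state. The unfalsifiable set is

$$\mathcal U(\theta_0)=\{\theta:\ a+bL(\theta)=a_0+b_0L(\theta)\}.$$

Fix a positive definite matrix $V_0$ and an initial guess $\hat\theta_0$ with $\hat b_0\ne0$. With $z_t=(x_t,u_t)'$, least squares is given by

$$V_{t+1}=V_t+z_tz_t',\qquad P_t=V_t^{-1},\qquad \hat\theta_{t+1}=\hat\theta_t+P_{t+1}z_t(x_{t+1}-\hat\theta_t'z_t).$$

Each step either leaves $\hat b_t$ unchanged or gives it a conditional density. Thus $\hat b_t\neq0$ for all $t$, and $L(\hat\theta_t)$ is well defined.

**Assumption 2 (Schedule).** The update times $0\le t_0<t_1<\cdots$ are deterministic integers, and $k_j=t_{j+1}-t_j$ satisfies $k_j/t_j\to0$.

> **Algorithm 1: CE.** Before time $t_0$, apply any adaptive inputs, possibly randomized. For $j\ge0$ and $t_j\le t<t_{j+1}$, apply $u_t=L(\hat\theta_{t_j})x_t$.

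Classical CE is the case $k_j=1$. Both assumptions are in force throughout.

Algorithm 1 also makes sense when the LQ feedback is replaced by any Borel map $L:\mathbb R^2\to\mathbb R$. We call such a map a *design*.

**Definition 1 (Regular parameter).** A parameter $\theta$ is regular for a design if $L$ is $C^3$ near $\theta$, $|a+bL(\theta)|<1$, and

$$\partial_bL(\theta)-L(\theta)\,\partial_aL(\theta)\neq0.$$

The last expression is the derivative of $L$ in the direction $(-L,1)'$, which leaves the closed loop unchanged. It vanishes for minimum-variance control and for pole placement. For the LQ design, the derivative of $G$ in this direction is $D(Q+RL^2)$. Differentiating (3) therefore shows that every stabilizable $\theta$ with $a\ne0$ is regular.

## 3 General Adaptive Policies

Write

$$X_t=(V_t)_{11},\qquad \bar L_t=\frac{(V_t)_{12}}{X_t},\qquad S_t=\frac{\det V_t}{X_t},\qquad N_t=\frac1{S_t},\qquad \eta_t=(-\bar L_t,1)'.$$

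So $\bar L_t$ is a weighted average of past feedbacks, and $S_t$ is the information about $b_0$. Direct calculation gives

$$P_t=\frac{e_1e_1'}{X_t}+N_t\eta_t\eta_t',\qquad (-\lambda,1)V_t(-\lambda,1)'=S_t+X_t(\bar L_t-\lambda)^2. \tag{4}$$

Minimizing over $\lambda$ shows that $S_t$ is nondecreasing.

### 3.1 Regulation

The deviation from the intended feedback is $\chi_n=\sum_{t<n}(u_t-L(\theta_0)x_t)^2$. By (4), there is a constant $C_0$, depending on $V_0$ and $\theta_0$, such that

$$\chi_n+C_0=S_n+X_n\big(\bar L_n-L(\theta_0)\big)^2. \tag{5}$$

**Lemma 1 (Convergent feedbacks).** Consider the event that $u_t=\ell_tx_t$ for large $t$, that $\ell_t\to\ell$, and that $d=a_0+b_0\ell$ satisfies $|d|<1$. On this event,

$$x_t=O(\sqrt{\log t}),\qquad \frac{X_t}{t}\to\frac1{1-d^2},\qquad \bar L_t\to\ell,\qquad S_t=o(X_t).$$

For the LQ design, moreover, $\mathcal R_n=\big(R+b_0^2K(\theta_0)+o(1)\big)\chi_n+O(\log n)$.

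The last assertion is the scalar form of the decomposition behind Theorem 1 of [1].

### 3.2 Identification

**Lemma 2 (Limits of least squares).** Fix any adaptive policy. For almost every $\theta_0$, the estimates converge to a limit $\theta_\infty$, and

$$|\hat\theta_t-\theta_0|^2=O(\|P_t\|\log t),\qquad \liminf X_t/t>0.$$

(i) If $S_t\to\infty$, then $\theta_\infty=\theta_0$.

(ii) If $S_t$ is bounded, then $\bar L_t$ has a finite limit $\ell$, we have $\sum_t(u_t-\ell x_t)^2<\infty$, and

$$a_\infty+b_\infty\ell=a_0+b_0\ell\notin\{-1,0,1\}.$$

The convergence is classical [18, 19]. Excluding $\pm1$ is what prevents the estimates of CE from approaching a model that cannot be stabilized.

## 4 Certainty Equivalence with Frequent Updates

### 4.1 Stability

**Theorem 1 (Stability).** Run Algorithm 1 with the LQ design. For almost every $\theta_0$, the limit $\theta_\infty$ is stabilizable, has $a_\infty\neq0$, and belongs to $\mathcal U(\theta_0)$. Furthermore, $x_t=O(\sqrt{\log t})$ and

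$$\lim_{n\to\infty}\frac{\mathcal R_n}{n}=\big(R+b_0^2K(\theta_0)\big)\,\frac{\big(L(\theta_\infty)-L(\theta_0)\big)^2}{1-D(\theta_\infty)^2}. \tag{6}$$

It remains to decide whether the limit in (6) vanishes.

### 4.2 A ceiling on information

**Theorem 2 (Information ceiling).** Run Algorithm 1 with any design. For almost every regular $\theta_0$,

$$\liminf_{j\to\infty}\frac{S_{t_j}}{\sqrt{k_j}}<\infty,\qquad \limsup_{j\to\infty}\frac{\sqrt{k_j}\,\chi_{t_j}}{t_j}>0.$$

If the gaps are bounded, then $\sup_tS_t<\infty$ and $\liminf_n\chi_n/n>0$.

Together with Lemma 1 and Theorem 1, this gives the following.

**Corollary 1 (Almost sure failure).** For the LQ design with bounded gaps and almost every $\theta_0$, with probability one,

$$L(\theta_\infty)\neq L(\theta_0)\qquad\text{and}\qquad\lim_{n\to\infty}\mathcal R_n/n>0.$$

This holds for every warm-up length $t_0$ and every warm-up policy. Although $\mathcal U(\theta_0)\setminus\{\theta_0\}$ has measure zero [1], classical CE converges to a point of it with probability one.

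Informally, the mechanism is as follows. During an episode the estimate moves along a single line. Let $Y$ be the derivative of $L$ along that line. Up to smaller terms and a damping factor, an update multiplies $Y$ by $1+v$, where $v$ is centered and has size $\sqrt{k}/S$. When $v$ is small, such factors drive $Y$ toward zero. The estimate then slides along a level curve of $L$, so its fluctuations no longer excite the system.

## 5 Certainty Equivalence with Growing Episodes

When $\sqrt k/S$ is large, the same factors amplify $Y$. A plateau of information must therefore end once the episodes are long enough.

**Theorem 3 (Consistency).** Run Algorithm 1 with the LQ design and $k_j\to\infty$. For almost every $\theta_0$, we have $S_t\to\infty$, $\hat\theta_t\to\theta_0$, and $\mathcal R_n=o(n)$.

**Corollary 2 (Zero–one law).** Consider the LQ design with nondecreasing gaps. For almost every $\theta_0$, the probability of sublinear regret is zero if the gaps are bounded, and one otherwise.

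**Theorem 4 (Rates).** Run Algorithm 1 with the LQ design and $k_j\asymp t_j^\alpha$ for large $j$, where $0<\alpha<1$. For almost every $\theta_0$,

$$\limsup_{n\to\infty}\frac{\mathcal R_n}{n^{1-\alpha/2}}>0,\qquad \mathcal R_n=O(n^{1-\alpha/2}\log n),\qquad \liminf_{n\to\infty}\frac{\log\mathcal R_n}{\log n}=\frac12.$$

The information satisfies

$$0<\liminf_{n\to\infty}\frac{S_n}{n^{\alpha/2}}<\infty,\qquad \limsup_{n\to\infty}\frac{\log S_n}{\log n}=1-\frac\alpha2.$$

These schedules make $m(n)\asymp n^{1-\alpha}$ updates by time $n$. Up to a logarithm, the upper envelope of the regret is thus $\sqrt{n\,m(n)}$, which *increases* with the number of updates. The oscillation of $S_n$ is reminiscent of bursting in deterministic adaptive systems [22].

**Remark 2 (Decoupled systems).** Suppose that a multivariable system has diagonal dynamics, cost and noise matrices. Suppose also that each loop is estimated separately, which is a support condition in the sense of [1]. Then CE splits into scalar copies, and the results above apply to each.

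## 6 Concluding Remarks

For almost every scalar Gaussian LQ system, CE stabilizes the plant, fails to learn when its update gaps are bounded, and learns when they diverge. The episode length thus plays the role usually assigned to an exploration signal.

The proof of Theorem 2 uses the concavity of $|1+v|^{9/10}$ near $v=0$, which is a one-dimensional fact. We make no claim about coupled multivariable systems. The Gaussian assumption and the exceptional null set come from the Bayesian embedding. Removing them, and classifying schedules whose gaps are unbounded but do not diverge, are natural next questions.

## Appendix A: Proofs of Main Results

### A.1 Preliminaries

Let $\bar{\mathbb P}$ be the law under which $\theta_0\sim\mathcal N(\hat\theta_0,P_0)$, independently of the noise and of the policy's randomization. An event of $\bar{\mathbb P}$-probability one has probability one for almost every fixed $\theta_0$. We work under $\bar{\mathbb P}$ unless stated otherwise. The filtration $\mathcal F_t$ is generated by the states and inputs up to time $t$.

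**Proposition 1 (Bayesian embedding [18, 19, 20]).** Given $\mathcal F_t$, the law of $\theta_0$ is $\mathcal N(\hat\theta_t,P_t)$. The innovation

$$\xi_{t+1}=\frac{x_{t+1}-\hat\theta_t'z_t}{(1+z_t'P_tz_t)^{1/2}}$$

is standard Gaussian and independent of $\mathcal F_t$.

Each state is conditionally Gaussian with variance at least one. Hence, whether or not we also condition on $\theta_0$,

$$\bar{\mathbb P}(|x_{t+1}|\ge1\mid\mathcal F_t)\ge0.3. \tag{7}$$

A *chart* consists of a closed ball $\mathcal B$ of regular parameters and a compact interval $\mathcal I$ with two properties: the interior of $\mathcal I$ contains $L(\mathcal B)$, and $\partial_bL(\theta)-\lambda\,\partial_aL(\theta)\neq0$ on $\mathcal B\times\mathcal I$. Every regular point is the center of arbitrarily small charts. So it suffices to argue on countably many of them.

**Lemma 3.** For each chart there is a constant $C$ such that, for all stopping times $\tau$ and all $\delta>0$,

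$$\bar{\mathbb P}\Big(\tau<\infty,\ \theta_0\in\mathcal B,\ \bar L_\tau\in\mathcal I,\ \sqrt{S_\tau}\,|\bar L_\tau-L(\theta_0)|\le\delta\Big)\le C\delta.$$

Now consider one episode, with start $\tau=t_j$ and length $k=k_j$. Symbols without a time index refer to time $\tau$, and the subscript $+$ refers to the next update. Put

$$L=L(\hat\theta),\quad D=\hat a+\hat bL,\quad \tilde L=(1,L)',\quad H=P\tilde L,\quad \Gamma=\tilde L'H,$$

$$U=\sum_{t=\tau}^{\tau+k-1}x_t^2,\qquad g=1+\Gamma U.$$

Since $V_+=V+U\tilde L\tilde L'$, we have

$$P_+=P-\frac UgHH',\qquad g=\frac{X_+S_+}{XS},\qquad \hat\theta_+=\hat\theta+sH, \tag{8}$$

where

$$s=\frac1g\sum_{t=\tau}^{\tau+k-1}x_t(x_{t+1}-Dx_t).$$

Also, $\bar L_+=(X\bar L+UL)/X_+$, and (4) gives

$$H=e_1/X+N(L-\bar L)\eta. \tag{9}$$

Where the design is smooth, define

$$f(s)=L(\hat\theta+sH)-L,\qquad Y=f'(0)=\nabla L(\hat\theta)'H,\qquad \beta=\nabla L(\hat\theta)'\eta.$$

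By (4) and (8), $H_+=H/g+f(s)N_+\eta_+$. Taking the inner product with $\nabla L(\hat\theta_+)$ yields the exact recursion

$$Y_+=f'(s)/g+N_+\beta_+f(s). \tag{10}$$

**Lemma 4.** Condition on $\mathcal F_\tau$.

(a) We have $\mathbb Es=0$, and $\mathbb E\exp(\lambda s-\lambda^2U/2)\le1$ for all real $\lambda$. All moments of $s$ are finite. Given $\mathcal F_{\tau+k-1}$, which determines $U$, the variable $s$ is Gaussian with standard deviation at least $|x_{\tau+k-1}|/g$.

(b) Suppose that $|D|\le\bar d<1$, and let $\sigma^2=\min\{x_\tau^2+k-1,\,1/\Gamma\}$. Then $\mathbb Es^2\ge c\sigma^2$ and $\mathbb Es^4\le C\sigma^4$, with constants depending only on $\bar d$.

(c) Let $\bar U=(x_\tau^2+k)/(1-D^2)$. As $k\to\infty$ and $\Gamma\to0$, we have $U/\bar U\to1$ in probability and $s\,(\Gamma+1/\bar U)^{1/2}\to\mathcal N(0,1)$ in law. Both limits are uniform in $x_\tau$ and in $|D|\le\bar d$.

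**Lemma 5.** Fix a regular $\theta_0$ and $A<\infty$. There is $M\geq1$ such that, on the event $\hat\theta_t\to\theta_0$,

$$\max_{i\le j}\ \sum_{l=i}^j\Big(Ax_{t_l}^2\mathbf 1\{|x_{t_l}|>M\}-\mathbf 1\{|x_{t_l}|\ge1\}\Big)\le O(\log t_j).$$

### A.2 Proof of Theorem 1

We may assume $a_0b_0\neq0$. If $S_t\to\infty$, then $\theta_\infty=\theta_0$, which has the stated properties.

Otherwise, Lemma 2(ii) applies. Since $\sum(u_t-\ell x_t)^2<\infty$ and $\sum x_t^2=\infty$, the feedbacks $L(\hat\theta_{t_j})$ converge to $\ell$ along a subsequence. Passing to the limit in $|D(\hat\theta_{t_j})|<1$ gives $|a_\infty+b_\infty\ell|\le1$. By Lemma 2(ii), the inequality is strict and its left side is nonzero.

Thus $\theta_\infty$ is stabilizable, and continuity gives $\ell=L(\theta_\infty)$. It follows that $\theta_\infty\in\mathcal U(\theta_0)$ and $D(\theta_\infty)\ne0$, so $a_\infty\neq0$.

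In both cases Lemma 1 applies, and $\chi_n/X_n\to(L(\theta_\infty)-L(\theta_0))^2$. This proves (6). ∎

### A.3 Proof of Theorem 2

We first show that the event

$$\mathcal E=\{\theta_0\text{ is regular and }N_{t_j}^2k_j\to0\}$$

is null. On $\mathcal E$ we have $S_t\to\infty$. So $\hat\theta_t\to\theta_0$ and Lemma 1 applies. Along the updates, $\beta$ has a nonzero limit, $U/X\to0$ by Assumption 2, and $|H|=o(N)$ by (9). The estimates below hold on $\mathcal E$ for large $j$.

*Step 1: a recursion for $Z=XY$.* By (9),

$$H=\frac{Y}{\beta}\,\eta+\frac{v}{X},\qquad v=e_1-\frac{\partial_aL(\hat\theta)}{\beta}\,\eta.$$

Also $(1,\bar L)H=1/X$. Hence $|H|\asymp|Y|+1/X$.

Substitution in $f''(0)=H'\nabla^2L(\hat\theta)H$ gives

$$f''(0)=\rho Y+O(X^{-2}),\qquad \rho=\beta^{-1}\eta'\nabla^2L(\hat\theta)(H+v/X)=O(|H|).$$

Taylor's formula now yields

$$
\begin{aligned}
Xf'(s)&=Z(1+\rho s)+O\big(|Z||H|^2s^2+|s|/X+s^2/X^2\big),\\
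Xf(s)&=Zs+O\big(|Z||H|s^2+s^2/X\big),\\
(X_+/X)\beta_+&=\beta+O\big(|H||s|+U/X\big).
\end{aligned}
$$

By (8) and (10),

$$Z_+=\frac{N_+}{N}\big[Xf'(s)+X_+N\beta_+f(s)\big],\qquad \frac{N_+}{N}\le1.$$

Put $\kappa=N\beta+\rho$, so that $|\kappa|\asymp N$. Since $1/X=O(|H|)$, $|H|=o(N)$ and $|H||s|\to0$, we obtain

$$|Z_+|\le|Z|\Big(|1+\kappa s|+CN|H|s^2+CN|s|\frac UX\Big)+C\,\frac{|s|+Ns^2}{X}.$$

The two middle terms in the bracket sum to at most $\kappa^2s^2/40+C(U/X)^2$.

Apply Lemma 4(a) with $\lambda=\pm k^{-1/2}$. The Borel–Cantelli lemma and the bound $U=O(k\log\tau)$ give $|s|=O(\sqrt k\log\tau)$. As $N\sqrt k\le1$, the last term above is $O(\sqrt k\,\tau^{-1}\log^2\tau)$.

Define

$$\varphi(y)=\big(|1+y|+y^2/40\big)^{9/10}.$$

This function is bounded away from zero. Indexing by episodes and using subadditivity of the power $9/10$, we get

$$|Z_{j+1}|^{0.9}\le\varphi(\kappa_js_j)\Big(1+C\frac{U_j^2}{X_{t_j}^2}\Big)|Z_j|^{0.9}+k_j\,t_{j+1}^{-0.9+o(1)}. \tag{11}$$

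*Step 2: the mean multipliers.* Define $\kappa_j$ on the whole sample space by the formula above when $\hat\theta_{t_j}$ is regular and $\beta\ne0$, and by zero otherwise. It is $\mathcal F_{t_j}$-measurable. Let

$$\mu_j=\mathbb E[\varphi(\kappa_js_j)\mid\mathcal F_{t_j}]\in(0,\infty).$$

Since $\varphi''(0)<0$, for all real $y$ we have

$$\varphi(y)\le1+0.9y+\min\{-cy^2+Cy^4,\ Cy^2\}.$$

By Lemma 4(a,b), $\mu_j\le1+CN^2\sigma^2$. Moreover, there is $\varepsilon>0$ such that $\mu_j\le1-cN^2\sigma^2$ whenever $N^2\sigma^2\le\varepsilon$. These constants depend only on $\theta_0$.

Fix $M\ge1$. For large $j$ we have $N^2(k+M^2)\le\varepsilon/2$ and $\Gamma\le1$. If $N^2\sigma^2>\varepsilon$, then $x_\tau^2>k+M^2$, so $|x_\tau|>M$ and $\sigma^2\le2x_\tau^2$. In all cases $\sigma^2\ge\mathbf 1\{|x_\tau|\ge1\}$. Therefore

$$\log\mu_j\le cN_{t_j}^2\Big(Ax_{t_j}^2\mathbf 1\{|x_{t_j}|>M\}-\mathbf 1\{|x_{t_j}|\ge1\}\Big),$$

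where $c$ and $A$ do not depend on $M$. Choose $M$ by Lemma 5. The weights $N_{t_j}^2$ are nonincreasing, so summation by parts gives

$$\sum_{l=i}^j\log\mu_l\le CN_{t_i}^2\log t_j$$

for all large $i$ and all $j\ge i$.

We also have $\sum_{l\le j}U_l^2/X_{t_l}^2=o(\log t_j)$, because $U/X\to0$ and $U/X\le2\log(X_+/X)$ eventually. Since $N_{t_i}\to0$,

$$\max_{i\le j}\ \prod_{l=i}^j\mu_l\Big(1+C\frac{U_l^2}{X_{t_l}^2}\Big)\le t_j^{o(1)}. \tag{12}$$

*Step 3: decay of $H$.* On the whole sample space, let

$$\zeta_0=1,\qquad \zeta_{j+1}=\frac{\varphi(\kappa_js_j)}{\mu_j}\,\zeta_j+k_j\,t_{j+1}^{-1.01}.$$

This is a positive submartingale with $\mathbb E\zeta_j\le1+\sum_{t\geq1}t^{-1.01}$. So it is almost surely bounded.

Unroll (11) from an index beyond which it holds, and compare each term with the corresponding term of $\zeta_j$. By (12),

$$|Z_j|^{0.9}\le t_j^{0.11+o(1)}\zeta_j.$$

Since $0.11/0.9<1/8$, it follows that $Z_j=O(t_j^{1/8})$ and $|H_j|=O(t_j^{-7/8})$.

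*Step 4: the contradiction.* By (8), $N-N_+\le|H|^2U$. As $N_t\to0$ and $X_t=O(t)$,

$$N_{t_j}\le\sum_{l\ge j}|H_l|^2U_l=O(t_j^{-3/4}).$$

Thus $S_n\ge cn^{3/4}$. By (4) and Lemma 2, $|\hat\theta_n-\theta_0|^2=O(n^{-3/4}\log n)$. The design is Lipschitz near $\theta_0$, so $\chi_n=O(n^{1/4}\log n)$.

But (5) gives $S_n\le\chi_n+C_0$. This contradiction shows that $\mathcal E$ is null, which is the first assertion.

*Step 5: the deviation $\chi_n$.* Fix a chart and an integer $A$. Let $\tau_1<\tau_2<\cdots$ be the update times at which $S\le A\sqrt k$. Consider the event that all $\tau_i$ are finite, $\theta_0\in\mathcal B$, and $\sqrt{k_j}\chi_{t_j}/t_j\to0$.

On this event, (5) and $\liminf X_t/t>0$ give

$$S_{\tau_i}\big(\bar L_{\tau_i}-L(\theta_0)\big)^2\to0.$$

In particular $\bar L_{\tau_i}\in\mathcal I$ eventually. By Lemma 3 and Fatou's lemma, the event has probability at most $C\delta$ for every $\delta>0$. A countable union over $A$ and over charts proves the second assertion.

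If the gaps are bounded, the first assertion and monotonicity show that $S_t$ is bounded. Then $\bar L_t\to\ell$ by Lemma 2. Lemma 3 at deterministic times, again with Fatou's lemma, gives $\ell\neq L(\theta_0)$. Now (5) implies $\liminf\chi_n/n>0$. ∎

### A.4 Proof of Theorem 3

*Step 1: an exact factorization.* At a root of $G(\theta,\cdot)$,

$$(\partial_\lambda G)^2=(Qb^2+R-Ra^2)^2+4QRa^2b^2.$$

This is positive for stabilizable $\theta$. Take a small chart around a stabilizable point with $a\neq0$. On it we have $0<|D(\theta)|\le\bar d<1$ and

$$L(\theta)-\lambda=G(\theta,\lambda)\,\omega(\theta,\lambda),$$

where $\omega$ is smooth and nowhere zero. By Theorem 1, it suffices to work on the event that $\theta_\infty$ lies in the interior of $\mathcal B$.

Let $h=(-RL,Q)H$. Equations (2) and (3) give $Q\hat b-R\hat aL=\hat bK$, where $K=K(\hat\theta)$. Hence

$$q(s):=G(\hat\theta+sH,L)=q_1s+q_2s^2,\qquad q_1=Dh+\Gamma\hat bK,\qquad q_2=\Gamma h. \tag{13}$$

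Put $\|q\|=|q_1|+|q_2|$. This number is bounded above on the chart, and it is positive because $\hat b\neq0$.

Call an update *tame* if $\hat\theta\in\mathcal B$, $\bar L\in\mathcal I$ and $|H|\le c_0N$. By Lemma 1 and (9), all late updates are tame on our event, for any fixed $c_0>0$.

Write $\omega(s)=\omega(\hat\theta+sH,L)$. Then $f=q\omega$, and (10) becomes

$$Y_+=\frac{\omega(s)}{g}\big(q'(s)+\Lambda(s)q(s)\big),\qquad \Lambda(s)=\frac{\omega'(s)}{\omega(s)}+gN_+\nabla L(\hat\theta+sH)'\eta_+.$$

For fixed $U$, regard $\Lambda$ as a function on the interval $J=\{s:\hat\theta+sH\in\mathcal B\}$.

At a tame update with $g\le2$, we have $\bar L_+\in\mathcal I$ and $N\le gN_+\le2N$. Also $|\omega'/\omega|\le C|H|$ and $|\Lambda'|\le C(|H|^2+N|H|)$. Choose $c_0$ so small that

$$|\Lambda|\asymp N,\qquad|\Lambda'|\le\Lambda^2/16\qquad\text{on }J.$$

Since $Y=q_1\omega(0)$, the linear coefficient at the next update satisfies

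$$|q_{1,+}|\ge c\,|q'(s)+\Lambda(s)q(s)|\qquad\text{if }s\in J\text{ and }g\le2. \tag{14}$$

The polynomial $q$ has at most two roots, and they are real. Let $\varrho$ be the distance from $s$ to the nearest root, and let $r=q'/q$. Factoring $q$ gives

$$|q(s)|\ge\tfrac13\|q\|\,\varrho\min\{\varrho,1\},\qquad |r|\le2/\varrho,\qquad r'\le-r^2/2. \tag{15}$$

*Step 2: large decreases are unlikely.* Fix $\varepsilon>0$, and consider a tame update with $N\ge\varepsilon$ and $k\ge2$. Constants may now depend on $\varepsilon$. Fix $U$ with $g\le2$.

Wherever $|r+\Lambda|\le|\Lambda|/2$, we have

$$(r+\Lambda)'\le-\Lambda^2/8+\Lambda^2/16\le-c.$$

The roots of $q$ cut $J$ into at most three intervals. On each of them, for small $y$, the set $\{|r+\Lambda|\le\sqrt y\}$ is therefore an interval of length at most $C\sqrt y$. By (15), the set $\{|q|\le\sqrt y\,\|q\|\}$ has measure at most $Cy^{1/4}$. Consequently

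$$\operatorname{Leb}\{s\in J:\ |q'+\Lambda q|\le y\|q\|\}\le Cy^{1/4}.$$

The event $|x_{\tau+k-1}|\le y^{1/8}$ has conditional probability at most $y^{1/8}$. Off this event, Lemma 4(a) bounds the density of $s$ given $\mathcal F_{\tau+k-1}$ by $Cy^{-1/8}$. With (14), this yields

$$\bar{\mathbb P}\big(\|q_+\|\le y\|q\|,\ s\in J,\ g\le2\mid\mathcal F_\tau\big)\le Cy^{1/8}\qquad(y>0). \tag{16}$$

*Step 3: increases are likely.* By (14) and (15), there is $\varrho_0$ such that $\|q_+\|\ge e\|q\|$ whenever $\varrho\ge\varrho_0$, $s\in J$ and $g\le2$. By Lemma 4(c), for each $\delta>0$ there is $\varepsilon'>0$ such that

$$\bar{\mathbb P}(\varrho<\varrho_0\mid\mathcal F_\tau)\le\delta\qquad\text{if }k\ge1/\varepsilon'\text{ and }\Gamma\le\varepsilon'.$$

If update $j$ is tame, $N\ge\varepsilon$, $\Gamma\le\varepsilon'$, $s\in J$ and $g\le2$, define

$$\Delta_j=\min\{1,\ \log(\|q_+\|/\|q\|)\}.$$

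Otherwise put $\Delta_j=1$. For large $j$, (16) gives $\mathbb E[(1-\Delta_j)^2\mid\mathcal F_{t_j}]\le C$, with $C$ independent of $\delta$. Also $\bar{\mathbb P}(\Delta_j<1\mid\mathcal F_{t_j})\le\delta$.

For small $\delta$, the Cauchy–Schwarz inequality gives $\mathbb E[\Delta_j\mid\mathcal F_{t_j}]\ge1/2$. The strong law for martingales then gives $\sum_j\Delta_j=+\infty$.

Now suppose that $\theta_\infty\in\operatorname{int}\mathcal B$ and $\lim N_t>\varepsilon$. Then $\Gamma\to0$ by (9), and $g\to1$ by (8) and Assumption 2. So the first definition of $\Delta_j$ applies for all large $j$. It follows that $\|q\|\to\infty$, which is impossible.

Since $\varepsilon$ was arbitrary, $S_t\to\infty$. Lemma 2 and (6) finish the proof. ∎

### A.5 Proof of Theorem 4

By Theorem 3, $\hat\theta_t\to\theta_0$. Take a chart as in A.4 on which $b\neq0$, and work on the event $\theta_0\in\operatorname{int}\mathcal B$.

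*Step 1: doubling.* Put $W=|q_1|\sqrt k+|q_2|k$ and $\varepsilon_0=(1-\bar d^2)/3$. Call an update in $[n,2n]$ *active* if it is tame and

$$x_\tau^2\le k,\qquad X\le n^2,\qquad \Gamma k\le\varepsilon_0,\qquad N\sqrt k\ge A.$$

The constant $A$ is chosen below. By (13), $\Gamma|\hat b|K\le|q_1|+|q_2|/\Gamma$. Since $1/X\le\Gamma\le1$, every active update satisfies

$$cn^{-4}\le W\le Cn. \tag{17}$$

Fix $\delta>0$. At an active update, $\Gamma+1/\bar U\asymp1/k$ and $\Gamma\bar U\le2/3$. Apply Lemma 4(c), and apply (15) to the polynomial $y\mapsto q(\sqrt k\,y)$, whose norm is $W$. For large $n$, with conditional probability at least $1-\delta$,

$$g\le2,\qquad|q(s)|\ge c_\delta W,\qquad|q'(s)|\le C_\delta W/\sqrt k.$$

On this event, if $s\in J$, then (14) and $k_+\asymp k$ give

$$W_+\ge c\,(c\,c_\delta A-C_\delta)\,W\ge2W,$$

provided that $A=A(\delta)$ is large.

*Step 2: the lower envelope of $S_n$.* Let $B=\lceil6\log_2n\rceil$. Divide the updates in $[n,2n]$ into blocks of $B+1$. At each update, the following event has conditional probability at least $1-\delta$: this update or the next is inactive, or $W$ doubles.

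By (17), $W$ cannot double $B$ times in a block of active updates. So each block contains an inactive update with conditional probability at least $(1-\delta)^B$. Choose $\delta$ so that this is at least $n^{-(1-\alpha)/2}$ for large $n$.

There are at least $cn^{1-\alpha}/\log n$ blocks. By Chernoff's bound and the Borel–Cantelli lemma, for all large $n$ at least $n^{(1-\alpha)/3}$ updates in $[n,2n]$ are inactive. In the same way, (7) gives $U_j\ge k_j/10$ for all large $j$.

Suppose that $N_{2n}\ge A'n^{-\alpha/2}$ for some large $n$, where $A'$ is a large multiple of $A$. By Lemma 1, the only condition of activity that can then fail in $[n,2n]$ is $\Gamma k\le\varepsilon_0$. Each failure multiplies $\det V$ by $g\ge1+\varepsilon_0/10$. This contradicts $\det V_{3n}=O(n^2)$.

Hence $N_n=O(n^{-\alpha/2})$. With Theorem 2, we obtain $0<\liminf S_n/n^{\alpha/2}<\infty$.

By (4) and Lemma 2,

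$$|\hat\theta_n-\theta_0|^2=O(N_n\log n). \tag{18}$$

Therefore $\chi_n=O(n^{1-\alpha/2}\log n)$. Theorem 2 gives $\limsup\chi_n/n^{1-\alpha/2}>0$. Lemma 1 transfers both bounds to $\mathcal R_n$.

*Step 3: the upper envelope of $S_n$.* Let $\gamma=\limsup\log S_n/\log n$. By (5), $\gamma\le1-\alpha/2<1$.

Since $V_t\preceq V_{2t}$, equation (4) with $\lambda=\bar L_{2t}$ gives

$$X_t(\bar L_t-\bar L_{2t})^2\le S_{2t}.$$

Summing over $t=n,2n,4n,\dots$ yields $|\bar L_n-L(\theta_0)|\le n^{(\gamma-1)/2+o(1)}$. By (5), $\chi_n\le n^{\gamma+o(1)}$. Step 2 then forces $\gamma=1-\alpha/2$.

*Step 4: the lower envelope of the regret.* Choose times $\tau\to\infty$ with $S_\tau=\tau^{\gamma+o(1)}$, and put $n=\lceil S_\tau^2\rceil$. Since $\gamma>1/2$, we have $n>2\tau$ eventually. All feedbacks used after time $2\tau$ are computed after time $\tau$. So (18) gives

$$\chi_n\le\chi_{2\tau}+C\,\frac{n\log n}{S_\tau}\le n^{1/2+o(1)}.$$

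Conversely, apply Lemma 3 at the times $n=2^i$ with $\delta=i^{-2}$. By the Borel–Cantelli lemma and (5), for large $i$,

$$\chi_n+C_0\ge S_n+\frac{X_n}{i^4S_n}\ge\frac{2\sqrt{X_n}}{i^2}.$$

As $\chi_n$ is nondecreasing, $\chi_n\ge n^{1/2-o(1)}$ along all $n$. Lemma 1 completes the proof. ∎

## Appendix B: Proofs of Auxiliary Results

**Proof of Lemma 1.** Condition on $\theta_0$. We have $x_{t+1}=(d+o(1))x_t+w_{t+1}$ and $w_t=O(\sqrt{\log t})$. This gives the bound on $x_t$.

Square the recursion and sum. The cross term is $o(X_n)$ by the strong law for martingales, so

$$X_{n+1}=(d^2+o(1))X_n+(1+o(1))n.$$

Since $X_{n+1}-X_n=O(\log n)$, the limit of $X_n/n$ follows. Weighted averaging gives $\bar L_t\to\ell$. Equation (4) with $\lambda=\ell$ gives $S_t=o(X_t)$.

For the last claim, let $K=K(\theta_0)$, and let $x_t^\star$ be the optimal trajectory. By (2),

$$c_t+K(x_{t+1}-w_{t+1})^2=Kx_t^2+(R+b_0^2K)(u_t-L(\theta_0)x_t)^2.$$

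Sum this identity along both trajectories and subtract:

$$\mathcal R_n=(R+b_0^2K)\chi_n+K\big((x_n^\star)^2-x_n^2\big)+2K\sum_{t=1}^nw_t(x_t-x_t^\star).$$

The difference $x_t-x_t^\star$ is predictable. It is the output of a stable filter driven by $u_t-L(\theta_0)x_t$, so $\sum_{t\le n}(x_t-x_t^\star)^2\le C\chi_n$. The last sum is therefore $o(\chi_n)+O(1)$. ∎

**Proof of Lemma 2.** By Proposition 1, $\hat\theta_t$ is an $L^2$-bounded martingale, and $P_t$ decreases to a limit $P_\infty$. Passing to the limit in conditional characteristic functions shows that, given $\mathcal F_\infty$, the law of $\theta_0$ is $\mathcal N(\theta_\infty,P_\infty)$. The error bound follows from Gaussian tails and the Borel–Cantelli lemma. The bound on $X_t$ follows from (7).

(i) If $N_t\to0$, then $P_\infty=p\,e_1e_1'$ for some $p\ge0$. The relation $P_\infty\preceq V_t^{-1}$ gives $pX_t\le1$. Hence $p=0$ and $\theta_\infty=\theta_0$.

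(ii) If $N_\infty>0$, then $\bar L_t=-(P_t)_{12}/N_t$ converges to some $\ell$. By (4), $P_\infty=N_\infty\eta_\infty\eta_\infty'$, where $\eta_\infty=(-\ell,1)'$. So $\theta_0-\theta_\infty$ is parallel to $\eta_\infty$, and the two closed loops agree.

The relation $P_\infty\preceq V_t^{-1}$ now gives

$$S_t+X_t(\bar L_t-\ell)^2=\eta_\infty'V_t\eta_\infty\le S_\infty.$$

Thus $\sum(u_t-\ell x_t)^2<\infty$ and $\sqrt{X_t}(\bar L_t-\ell)\to0$.

Fix a real number $y$. On the event $\{N_\infty>0,\ a_0+b_0\ell=y\}$, we get

$$\sqrt{X_t}\,(a_0+b_0\bar L_t-y)\to0.$$

But by (4), the left side is Gaussian with variance one given $\mathcal F_t$. It therefore lies in $[-\delta,\delta]$ with probability at most $\delta$. By Fatou's lemma, the event is null. Take $y=-1,0,1$. ∎

**Proof of Lemma 3.** Condition on $\mathcal F_t$ on the event $\{\tau=t,\ \bar L_t\in\mathcal I\}$. By (4), the variables $d=a_0+b_0\bar L_t$ and $b_0$ are independent and Gaussian, and $b_0$ has variance $N_t$.

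Condition on $d$ as well. The values of $b$ for which $(d-b\bar L_t,b)'\in\mathcal B$ form an interval. On it, the derivative of $b\mapsto L(d-b\bar L_t,b)$ is bounded away from zero. The event in question thus confines $b_0$ to an interval of length $C\delta\sqrt{N_t}$, which has probability at most $C\delta$. Sum over $t$. ∎

**Proof of Lemma 4.** Put $g_t=1+\Gamma\sum_{i=\tau}^{t-1}x_i^2$. Within the episode, $P_t\tilde L=H/g_t$. Summing the least-squares increments gives

$$s=\sum_{t=\tau}^{\tau+k-1}\frac{x_t\,\xi_{t+1}}{\sqrt{g_tg_{t+1}}}.$$

The increments are conditionally centered and Gaussian. Their conditional variances telescope to $T=U/g$, and

$$\tfrac12\min\{U,1/\Gamma\}\le T\le\min\{U,1/\Gamma\}.$$

This proves (a). It also gives $\mathbb Es^2=\mathbb ET$ and $\mathbb E(s^4-6s^2T+3T^2)=0$. By the Cauchy–Schwarz inequality, $\mathbb Es^4\le36\,\mathbb ET^2$.

For (b), inequality (7) shows that $U\ge x_\tau^2+(k-1)/10$ with probability at least $1/5$. So $\mathbb ET\ge c\sigma^2$.

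The upper bound is immediate if $k=1$, so let $k\ge2$. The true closed loop $d=a_0+b_0L$ has law $\mathcal N(D,\Gamma)$. Given $d$, the states form an autoregression with coefficient $d$.

- If $|d|\le(1+\bar d)/2$, then $\mathbb E[U^2\mid d]\le C(x_\tau^2+k-1)^2$.
- The complementary event has probability at most $C\Gamma^2$, so it contributes at most $C$ to $\mathbb ET^2$.

Together with $T\le1/\Gamma$, this gives $\mathbb ET^2\le C\sigma^4$.

For (c), note that $d-D\to0$ in probability. Write $x_{\tau+i}=d^ix_\tau+y_i$, where $y_i$ is the autoregression started at zero. Both $\sum_{i<k}d^{2i}$ and $k^{-1}\sum_{i<k}y_i^2$ equal $(1-D^2)^{-1}+o(1)$ in probability. The cross term in $U$ is of order $|x_\tau|$ in probability, which is $o(x_\tau^2+k)$ uniformly. Hence $U/\bar U\to1$, and so $T(\Gamma+1/\bar U)\to1$.

Finally, a sum of conditionally Gaussian increments can be realized as a Brownian motion evaluated at its total conditional variance $T$. Brownian scaling and continuity give the normal limit. ∎

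**Proof of Lemma 5.** Condition on $\theta_0$. Normalizing the noise accumulated in each episode gives independent standard Gaussian variables $\nu_l$. On the event $\hat\theta_t\to\theta_0$, for large $l$,

$$|x_{t_{l+1}}|\le\bar d\,|x_{t_l}|+(1-\bar d)\,C_1|\nu_l|,$$

where $\bar d<1$ and $C_1$ depend only on $\theta_0$.

Let $\psi(x)=(|x|-M/2)_+^2$, so that $x^2\mathbf 1\{|x|>M\}\le4\psi(x)$. By convexity, for large $i$,

$$\sum_{l=i}^j\psi(x_{t_l})\le\frac{\psi(x_{t_i})}{1-\bar d}+\sum_{l=i}^j\psi(C_1\nu_l).$$

The first term on the right is $O(\log t_j)$ by Lemma 1.

As $M\to\infty$, we have $\mathbb E\exp\big(\psi(C_1\nu_l)/(4C_1^2)\big)\to1$. Use Chernoff's bound at level $j^{-3}$, a union bound over $i$, and the Borel–Cantelli lemma. Uniformly in $i\le j$,

$$\sum_{l=i}^j\psi(C_1\nu_l)\le\varepsilon_M(j-i+1)+O(\log j),$$

where $\varepsilon_M\to0$ as $M\to\infty$. The same argument with (7) gives

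$$\sum_{l=i}^j\mathbf 1\{|x_{t_l}|\ge1\}\ge\frac{j-i+1}{10}-O(\log j).$$

Choose $M$ so that $4A\varepsilon_M\le1/10$. The finitely many early episodes contribute a bounded amount. ∎
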